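# DISTRIBUTED STOCHASTIC APPROXIMATION WITHOUT AN INTERIOR POINT: A SHARP STEPSIZE THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract** Shah and Borkar couple a stochastic approximation with stepsizes $a_k$ to a distributed Boyle–Dykstra–Han iteration with stepsizes $b_k$. The latter tracks the projection of the slow iterate onto an intersection of compact convex sets with non-empty interior. We determine when the interior can be dispensed with. Under the usual summability conditions, with $a_k/b_k$ decreasing to zero and bounded slow iterates, tracking holds for all compact convex sets with a common point if and only if $(a_k/b_k)\sum_{l<k}b_l$ is bounded. For $a_k=k^{-\alpha}$, $b_k=k^{-\beta}$ with $1/2<\beta<\alpha\le1$, this means $\alpha=1$. Beyond the threshold we construct sets in $\mathbb R^3$ and an affine drift for which the limiting ODE is globally exponentially stable, yet the algorithm almost surely fails to converge from every starting point.

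**Key words** distributed algorithms; stochastic approximation; Dykstra's algorithm; constraint qualification; two time scales

## 1 Introduction

The algorithm of Boyle and Dykstra [3] finds the nearest point of an intersection of closed convex sets whenever the intersection is non-empty. Shah and Borkar [1] use a distributed version of it, due to Phade and Borkar [2], as the fast component of a stochastic approximation (SA) scheme. They assume that the intersection has an interior point, which rules out equality constraints. The static algorithm needs no such point, and the fast component is supposed to see the slow one as frozen. One might therefore expect the assumption to be a convenience of the proof.

We show that it can be removed only for a narrow range of stepsizes. Without an interior point, Lagrange multipliers need not exist, and the algorithm's multiplier estimates can grow without bound. Large estimates respond so sluggishly that the two time scales effectively change places. The result is a relaxation oscillation, akin to integrator windup in control.

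**Relevant literature:** The dual interpretation of Dykstra's algorithm is given in [4]. Other distributed versions appear in [5], and arbitrarily long stalling is exhibited in [6]. These works, like [2], project a fixed point. The two time scale theory of [7], [8, Chapter 6] and its set-valued extension [9] work with bounded fast iterates. The recent finite-time analyses [10], [11] use an equilibrium of the fast recursion for each frozen slow variable. Neither property is available here. The closest result is the tracking statement [1, Corollary 16], made under the interior assumption. We know of no earlier tracking theorem or counterexample for this scheme without a constraint qualification.

Our positive result combines an averaged form of the Boyle–Dykstra energy argument with a classical Tauberian argument [12]. The main new ingredient is the counterexample.

**Contributions:** For compact convex sets with a common point and bounded slow iterates, we prove the following.

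- Tracking always holds on average. It holds pointwise if $(a_k/b_k)\sum_{l<k}b_l$ is bounded (Theorem 3).
- If $a_k/b_k$ is non-increasing and that quantity is unbounded, there is an instance in $\mathbb R^3$ on which the algorithm almost surely fails to converge. One instance serves for every admissible weight matrix on a given number $N\ge2$ of agents, every starting point and every admissible noise (Theorem 7).
- For power-law stepsizes, making polynomially many projection steps between slow steps does not move the threshold (Corollary 10).
- The other algorithm of [1], DSA-GD, needs no such restriction when the weight matrix strictly contracts disagreement (Proposition 6). The two algorithms thus behave differently once the interior is lost.

Section 2 fixes the setting. Section 3 proves the positive results, Section 4 gives the counterexample, and Section 5 derives the threshold.

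### 1.1 Notation

We write $P_K$ for the projection onto $K$, $P^i=P_{\mathcal X_i}$, and $[x]_a^b$ for the projection of a real number onto $[a,b]$. Inner products are denoted by a dot.

For stacked vectors $v=(v^1,\dots,v^N)$ we put
$$v\cdot w=\frac1N\sum_iv^i\cdot w^i,\qquad \langle v\rangle=\frac1N\sum_iv^i,\qquad \mathbf P(v)=(P^i(v^i))_i ,$$
and use the associated norm. A point $y\in\mathbb R^n$ is identified with $(y,\dots,y)$, and $\Pi v=v-\langle v\rangle$. We write $Q$ also for $Q\otimes I_n$. The letter $C$ denotes finite constants, which may depend on the sample path.

## 2 Background

### 2.1 Set-up

Agent $i\in\{1,\dots,N\}$ holds a set $\mathcal X_i\subset\mathbb R^n$ and a map $h^i:\mathbb R^n\to\mathbb R^n$. Put $\mathcal X=\bigcap_i\mathcal X_i$, $H=\frac1N\sum_ih^i$ and $h(y)=(h^i(y^i))_i$.

**Assumption 1:**

i) The $\mathcal X_i$ are compact and convex, and $\mathcal X\ne\emptyset$.

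ii) The weight matrix $Q$ is doubly stochastic, irreducible and aperiodic.

By (ii), there is $\vartheta<1$ such that
$$\|Q^kv\|\le C\vartheta^k\|v\|\quad\text{whenever }\langle v\rangle=0.\tag{1}$$

### 2.2 The algorithms

Both algorithms of [1] start from a deterministic $y_0$ and use the slow recursion
$$y_{k+1}=Qy_k+a_k\big(p_k-y_k+h(y_k)+M_{k+1}\big).\tag{2}$$
Here $p_k^i$ is agent $i$'s estimate of the projection.

*A. DSA-BDH:* Starting from $x_{-1}=z_0=0$,
$$p_k=\mathbf P(y_k+z_k),\qquad x_k=Q(x_{k-1}+p_k)-p_k,\qquad z_{k+1}=z_k+b_kx_k.\tag{3}$$

*B. DSA-GD:* Starting from $p_0=0$,
$$p_{k+1}=\mathbf P\big((1-b_k)Qp_k+b_ky_k\big).\tag{4}$$

Define the fast time $B_k$, and the slow time $T(t)$ that has elapsed by fast time $t$:
$$B_k=\sum_{l<k}b_l,\qquad T(t)=\sum_{k:\,B_k<t}a_k .$$

**Assumption 2:**

i) The $h^i$ are Lipschitz.

ii) For a filtration $(\mathcal F_k)$ to which $(M_k)$ is adapted, $\mathbb E[M_{k+1}|\mathcal F_k]=0$ and $\mathbb E[\|M_{k+1}\|^2|\mathcal F_k]\le K(1+\|y_k\|^2)$ for some constant $K$.

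iii) $a_k\ge0$, $b_k>0$, $\sum a_k=\sum b_k=\infty$, $\sum(a_k^2+b_k^2)<\infty$, and
$$T(t+1)-T(t)\to0.\tag{5}$$

iv) $\sup_k\|y_k\|<\infty$ a.s.

Condition (5) follows from the usual hypothesis $a_k=o(b_k)$. It also allows many projection steps, with $a_k=0$, between slow steps.

### 2.3 The limiting ODE

We say that the algorithm *tracks* if
$$\mathcal E_k:=\|p_k-P_{\mathcal X}(\langle y_k\rangle)\|\to0 .$$
The slow iterates then follow
$$\dot y=H(y)+P_{\mathcal X}(y)-y.\tag{6}$$

*Remark 1.* Theorem 11 of [1] asserts convergence to the equilibria of the projected system $\dot y\in H(y)-N_{\mathcal X}(y)$. This does not hold as stated. Take $\mathcal X_i=[-1,1]$, $h^i\equiv1$, no noise and equal starting points. Then (3) gives $z_k\equiv0$ and $y_k^i\to2$, whereas the projected system has the single equilibrium $1$. We therefore compare the algorithm with (6). Remark 11 treats a variant whose limit has the intended equilibria.

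### 2.4 Two regimes of stepsizes

The positive and negative results use the following conditions, respectively.

**(S)** $\displaystyle\lim_{\mu\downarrow1}\ \limsup_{t\to\infty}\,[T(\mu t)-T(t)]=0$.

**(F)** There are $t_m\to\infty$ such that $T(\mu't_m)-T(\mu t_m)\to\infty$ for all $0<\mu<\mu'\le1$.

We record two consequences of (5).

**Lemma 2.** *(a) Suppose $0\le D_{k+1}\le(1-cb_k)D_k+\epsilon b_k+Ca_k$ and $0<cb_k\le1$ for $k_0\le k<k_1$. Then*
$$D_{k_1}\le e^{-c(B_{k_1}-B_{k_0})}D_{k_0}+\epsilon/c+C'\sup_{t\ge B_{k_0}}[T(t+1)-T(t)],$$
*where $C'$ depends only on $c$ and $C$.*

*(b) Suppose $\limsup(D_{k+1}-D_k)\le0$, $c>0$ and $\sum\delta_k$ converges. If, for large $k$, $D_k>L$ implies $D_{k+1}\le D_k-cb_k+Ca_k+\delta_k$, then $\limsup D_k\le L$.*

*Proof.* For (a), unroll the recursion and group the $a_k$ into unit intervals of fast time.

For (b), along a stretch of indices from $l$ to $k$ on which $D>L$, (5) gives
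$$D_k\le D_l-\tfrac c2(B_k-B_l)+o(1)\qquad(l\to\infty).$$
Hence no such stretch is infinite. Each late stretch starts below $L+o(1)$ and stays below $L+o(1)$. ∎

## 3 Convergence proof

Assumptions 1 and 2 are in force in this section.

*A. Convergence of DSA-BDH:*

**Theorem 3.** *Almost surely:*

*(i) $\sum_{l<k}b_l\mathcal E_l^2=o(B_k)$.*

*(ii) If (S) holds, or if $\mathcal X$ has non-empty interior, then $\mathcal E_k\to0$. The agents reach consensus and $\langle y_k\rangle$ converges to an internally chain transitive set of (6).*

The case of non-empty interior is the tracking statement of [1]. We include its short proof for comparison.

*Outline of the analysis:*

1. *Reduction:* The network and the noise are absorbed into vanishing errors.
2. *Averaged tracking:* A duality gap tends to zero on average.
3. *Pointwise tracking:* The gap can increase only as slow time passes, so (S) turns averaged convergence into convergence.

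Fix a non-decreasing sequence $1\le\lambda_k\to\infty$, depending only on the stepsizes, such that
$$\lambda_{k+1}/\lambda_k\to1,\qquad \sum\lambda_k^2(a_k^2+b_k^2)<\infty.$$
The appendix shows that one exists and proves the next lemma. Put $g_k=\Pi p_k$.

**Lemma 4.** *Almost surely, for either algorithm, $\sum\|\Pi y_k\|^2$ and $\sum a_k^2\|M_{k+1}\|^2$ are finite. There are $u_k\in\mathbb R^n$ with $\|y_k-u_k\|=o(1/\lambda_k)$ and*
$$u_{k+1}=u_k+a_k\big(\langle p_k\rangle-u_k+H(u_k)+e_k\big),\qquad e_k=o(1/\lambda_k).\tag{7}$$
*For DSA-BDH, moreover, $\sum\|x_k+g_k\|^2<\infty$, and there are stacked vectors $\zeta_k=z_k+o(1)$ with $\langle\zeta_k\rangle=0$ and*
$$\zeta_{k+1}=\zeta_k-b_kg_k,\qquad p_k=\mathbf P(u_k+\zeta_k+f_k),\qquad f_k=o(1/\lambda_k).\tag{8}$$

For a compact convex set $K$ let $\Phi_K(r)=\max_{p\in K}(r\cdot p-\frac12\|p\|^2)$, so that $\nabla\Phi_K=P_K$. Define the duality gap
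$$G(r)=\frac1N\sum_i\Phi_{\mathcal X_i}(r^i)-\Phi_{\mathcal X}(\langle r\rangle),\qquad G_k=G(z_k+\langle y_k\rangle).$$
Its gradient $\nabla G(r)=\mathbf P(r)-P_{\mathcal X}(\langle r\rangle)$ is bounded and Lipschitz. Also let
$$\omega(s)=\sup\Big\{\operatorname{dist}(\langle p\rangle,\mathcal X):\ p\in\textstyle\prod_i\mathcal X_i,\ \|\Pi p\|\le s\Big\}.$$
By compactness, $\omega$ is bounded and $\omega(s)\to0$ as $s\downarrow0$.

**Lemma 5.** *Almost surely $G_k\ge0$, and there is a convergent series $\sum\delta_k$ such that*
$$\mathcal E_k\le\sqrt{2G_k}+o(1),\tag{9}$$
$$G_{k+1}\le G_k-b_k\|g_k\|^2+Ca_k+\delta_k,\tag{10}$$
$$G_k\le\zeta_k\cdot g_k+C\omega(\|g_k\|)+o(1).\tag{11}$$

*Proof.* For $q\in K$, strong concavity gives
$$\Phi_K(r)\ge r\cdot q-\tfrac12\|q\|^2+\tfrac12\|q-P_K(r)\|^2.$$
Use this for each $\mathcal X_i$ with $q=P_{\mathcal X}(\langle r\rangle)$ and average. This gives $G\ge\frac12\|\nabla G\|^2$. At $\hat r_k=z_k+\langle y_k\rangle$ we have
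$$\nabla G(\hat r_k)=p_k-P_{\mathcal X}(\langle y_k\rangle)+O(\|\Pi y_k\|),$$
and (9) follows.

Next,
$$\hat r_{k+1}-\hat r_k=-b_kg_k+b_k(x_k+g_k)+O(a_k)+a_k\langle M_{k+1}\rangle.$$
Expanding $G$ at $\hat r_k$ gives (10), with
$$\delta_k=a_k\nabla G(\hat r_k)\cdot\langle M_{k+1}\rangle+C\big(b_k\|x_k+g_k\|+b_k\|\Pi y_k\|+\|\hat r_{k+1}-\hat r_k\|^2\big).$$
The first term has a convergent sum by the martingale convergence theorem. The others are summable by Lemma 4 and the Cauchy–Schwarz inequality.

Finally let $r_k=y_k+z_k$. Then $G_k=G(r_k)+o(1)$ and $\Pi r_k=\zeta_k+o(1)$. Moreover
$$G(r_k)\le\Pi r_k\cdot g_k+\Big[\langle y_k\rangle\cdot\langle p_k\rangle-\tfrac12\|\langle p_k\rangle\|^2-\Phi_{\mathcal X}(\langle y_k\rangle)\Big].$$
The bracket would be non-positive if $\langle p_k\rangle$ were replaced by its projection onto $\mathcal X$. It is therefore at most $C\omega(\|g_k\|)$. ∎

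**Proof of Theorem 3:** By (5), $T(t)=o(t)$. Summing (10) gives $\sum_{l<k}b_l\|g_l\|^2=o(B_k)$, and hence $\sum_{l<k}b_l\,\omega(\|g_l\|)=o(B_k)$. By (8),
$$2\sum_{l<k}b_l\,\zeta_l\cdot g_l=\|\zeta_0\|^2-\|\zeta_k\|^2+\sum_{l<k}b_l^2\|g_l\|^2\le C .$$
Thus (11) gives $\sum_{l<k}b_lG_l=o(B_k)$, and (i) follows from (9).

Assume (S) and fix $\mu>1$. For $B_k/\mu\le B_l<B_k$, (10) gives
$$G_k\le G_l+C[T(B_k)-T(B_k/\mu)]+o(1).$$
Average over these $l$ with weights $b_l$, whose total is $(1-1/\mu+o(1))B_k$. We obtain
$$\limsup_kG_k\le C\limsup_t[T(\mu t)-T(t)].$$
Letting $\mu\downarrow1$ gives $G_k\to0$.

Assume instead that $\mathcal X$ contains a ball with centre $q$ and radius $\rho>0$. Then $\Phi_{\mathcal X_i}(r)\ge r\cdot q+\rho\|r\|-C$, so $\|\zeta_k\|\le C(1+G_k)$. By (11), for each $L>0$ there is $c>0$ such that, for large $k$, $G_k>L$ implies $\|g_k\|^2\ge c$. Now (10) and Lemma 2(b) give $G_k\to0$.

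In either case $\mathcal E_k\to0$. Then (7) is a bounded Euler scheme for the Lipschitz ODE (6), with vanishing steps and a vanishing perturbation of the drift. Such a sequence converges to an internally chain transitive set of the ODE [8, Chapter 2]. ∎

*B. Convergence of DSA-GD:* Let $\gamma$ be the spectral norm of $Q-\mathbf 1\mathbf 1^T/N$. We have $\gamma<1$, for example, when $Q$ has a positive diagonal. The following proof adapts the usual analysis of Halpern's iteration [13].

**Proposition 6.** *If $\gamma<1$, then DSA-GD satisfies $\mathcal E_k\to0$ a.s.*

*Proof.* Put $q_k=P_{\mathcal X}(u_k)$ and $D_k=\|p_k-q_k\|^2$. For $k\ge1$,
$$\|Qp_k-q_k\|^2\le D_k-(1-\gamma^2)\|g_k\|^2,\qquad (y_k-q_k)\cdot(Qp_k-q_k)\le C\omega(\|g_k\|)+o(1).$$
The second inequality holds because $u_k-q_k$ is normal to $\mathcal X$ at $q_k$. The map $\mathbf P$ is non-expansive and fixes $q_k$, and $\|q_{k+1}-q_k\|\le Ca_k$. So, for large $k$,
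$$D_{k+1}\le(1-b_k)D_k-\tfrac12(1-\gamma^2)\|g_k\|^2+Cb_k\omega(\|g_k\|)+o(b_k)+Ca_k .$$
For any $c>0$ we have $\sup_{s\ge0}[Cb\,\omega(s)-cs^2]=o(b)$ as $b\downarrow0$. Lemma 2(a) now gives $D_k\to0$. ∎

## 4 Instability

Write points of $\mathbb R^3$ as $p=(p',p'')$, with $p'\in\mathbb R$ and $p''\in\mathbb R^2$. Let $y^*=(-1,0,0)$, and take
$$h^i(y)=\tfrac14(y+3y^*)\ \ \text{for all }i,\qquad \mathcal X_2=\dots=\mathcal X_N=[-2,2]\times\{0\}.$$
The mean drift in (2) is then $p_k-\frac34(y_k-y^*)$.

**Theorem 7.** *Let $N\ge2$, and let the stepsizes satisfy Assumption 2(iii) and (F). There is a compact convex set $\mathcal X_1\subset\mathbb R^3$, depending only on $N$ and the stepsizes, with the following properties.*

*(i) $\mathcal X=[0,1]\times\{0\}$, and $y^*$ is globally exponentially stable for (6).*

*(ii) For every $Q$ satisfying Assumption 1(ii), every $y_0$ and every noise satisfying Assumption 2(ii), the slow iterates of DSA-BDH are a.s. bounded, and a.s.*
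$$\limsup_k\|y_k^i-y^*\|\ge\tfrac12\quad\text{for all }i,\qquad\limsup_k\mathcal E_k\ge\tfrac18 .$$

*(iii) If $a_k/b_k$ is non-increasing, then also $\liminf_k\|y_k^i-y^*\|=0$ a.s.*

The Lyapunov hypothesis of [1] also holds for this instance. Indeed $H(y)'<0$ on $\mathcal X$, so $y\mapsto y'$ is a strict Lyapunov function for the projected system.

*Outline of the analysis:* The set $\mathcal X_1$ is the closed convex hull of segments $E_j$ that approach $\mathcal X$, each protruding slightly beyond its left end. Suppose $y_k$ stays near $y^*$.

1. *Winding:* Agent 1's estimate is drawn to the protruding end of $E_j$. This small infeasibility drives its multiplier along a ray.
2. *Release:* The multiplier eventually makes the rest of $E_j$ competitive.
3. *Escape:* By (F), the multiplier is almost frozen over bounded intervals of slow time. With a frozen multiplier, the slow dynamics along $E_j$ is unstable.

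*A. The set:* For $j\ge2$ put
$$\eta_j=4^{-j},\qquad\kappa_j=\eta_j/24,\qquad\nu_j=(1,\eta_j),\qquad d_j=(-1,2/\eta_j).$$
Then $\nu_j\cdot d_j=1$ and $2/\eta_j\le\|d_j\|\le3/\eta_j$. We will choose numbers $R_j$ with
$$R_1=1,\qquad R_j\ge36R_{j-1}/\eta_j.\tag{12}$$
Define
$$A_j=(-\eta_j,\,-\kappa_j\nu_j/R_j),\qquad V_j=(1,\,d_j/R_j),\qquad E_j=\{A_j+\theta V_j:0\le\theta\le1\},$$
and let $\mathcal X_1$ be the closed convex hull of $\bigcup_jE_j$. On $\mathcal X_1$ we have $-\frac1{16}\le p'\le1$ and $\|p''\|\le1$.

The endpoints of the $E_j$ converge to $(0,0,0)$ and $(1,0,0)$. Together with these two limits they form a compact set whose convex hull is $\mathcal X_1$. Every endpoint has a negative second coordinate. Hence $\mathcal X=[0,1]\times\{0\}$.

**Lemma 8.** *Let $-4\le\tau\le-\frac13$, and let $w\in\mathbb R^2$ satisfy $\|w-L\nu_j\|\le\eta_jL/2$ for some $L$ with $200R_{j-1}\le L\le2R_j$. Then every maximizer of $\ell(p)=\tau p'+w\cdot p''$ over $\mathcal X_1$ lies in $E_j$.*

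*Proof.* We have $L/2\le w\cdot\nu_l\le2L$ for all $l$, and $\|w\|\le4R_j$. Also
$$\ell(A_l)=\eta_l\Big(|\tau|-\frac{w\cdot\nu_l}{24R_l}\Big).$$
This is at least $\eta_j|\tau|/2$ for $l=j$, at most $\eta_j|\tau|/4$ for $l>j$, and negative for $l<j$.

For $l<j$, we have $\nu_j\cdot d_l\le-\frac12$, so $w\cdot d_l\le-L/2+3L/8<0$. For $l>j$, (12) gives $w\cdot d_l/R_l\le\frac13$. Hence $\ell(V_l)\le0$ for all $l\ne j$.

It follows that $\ell\le\eta_j|\tau|/4<\ell(A_j)$ on the closed convex hull of the segments other than $E_j$. ∎

*B. One stage:* Consider sequences satisfying (7) and (8) for $k\ge j$, with $\langle\zeta_k\rangle=0$, and put $\rho_k^i=(u_k+\zeta_k^i)'$. Call such a sequence *$j$-quiet* if $\|\zeta_j\|\le j+2B_j$ and, for all $k\ge j$,

- $\|u_k-y^*\|\le\frac12$;
- $\|e_k\|$ and all $\|f_k^i\|$ are at most $\min(1/\lambda_k,\frac1{100})$;
- $-\frac18\le\rho_k^i\le\frac32$ for $i\ge2$.

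**Proposition 9.** *Given $R_1,\dots,R_{j-1}$, one can choose $R_j$ satisfying (12) so that no $j$-quiet sequence exists, however the later $R_l$ are chosen subject to (12).*

*Proof.* Drop the index $j$ from $\eta,\kappa,\nu,d,A,V,R$. With $t_m$ as in (F), set
$$c=\frac{N-1}{N^2},\qquad R^2=\tfrac23c\kappa\,t_m,\qquad\sigma_k=\frac{c\kappa B_k}{R^2}=\frac{3B_k}{2t_m}.$$
We assume that a $j$-quiet sequence exists and obtain a contradiction for large $m$. In this proof $o(1)$ refers to $m\to\infty$ with $j$ fixed. It is uniform over the indices under consideration, the later $R_l$, and all $j$-quiet sequences.

Let $r_k=u_k+\zeta_k+f_k$. For $i\ge2$ we have $p_k^i=((r_k^i)',0)$. Put
$$\tau_k=\frac{(r_k^1-p_k^1)'}N=(u_k+\langle f_k\rangle-\langle p_k\rangle)',\qquad \tilde w_k=\frac{(r_k^1-p_k^1)''}N,\qquad w_k=\frac{(\zeta_k^1)''}N .$$
Quietness gives $-4\le\tau_k\le-\frac13$ and $\|\tilde w_k-w_k\|\le1$. Since $p_k^1=P^1(r_k^1)$, the point $p_k^1$ maximizes
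$$\ell_k(p)=\tau_kp'+\tilde w_k\cdot p''$$
over $\mathcal X_1$. By (8),
$$w_{k+1}=w_k-cb_k(p_k^1)''.\tag{13}$$
Let $k_0$ and $k_1$ be the first indices with $\sigma_k\ge\frac16$ and $\sigma_k\ge\frac14$, respectively.

*Step 1: winding.* Define the comparison sequence
$$\hat w_k=(200R_{j-1}/\eta+R\sigma_k)\nu,$$
which satisfies $\hat w_{k+1}=\hat w_k-cb_kA''$. For $j\le k<k_1$, consider the functional
$$\hat\ell_k(p)=\tau_kp'+(\hat w_k+\tilde w_k-w_k)\cdot p''.$$
Lemma 8 applies to it, and $\hat\ell_k(V)\le-\frac13+\frac14+o(1)<0$. So $A$ maximizes $\hat\ell_k$ over $\mathcal X_1$.

Adding $\ell_k(p_k^1)\ge\ell_k(A)$ and $\hat\ell_k(A)\ge\hat\ell_k(p_k^1)$ gives
$$(w_k-\hat w_k)\cdot(p_k^1-A)''\ge0.$$
Thus $\|w_{k+1}-\hat w_{k+1}\|^2\le\|w_k-\hat w_k\|^2+4b_k^2$. The initial difference is bounded independently of $m$, and $\sum b_k^2<\infty$. Therefore
$$w_k/R=\sigma_k\nu+o(1)\qquad(j\le k\le k_1).$$

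*Step 2: the dynamics on the segment.* Call $k\ge k_0$ *regular* if $\sigma_k\le\frac32$ and
$$\|w_l/R-\sigma_l\nu\|\le\eta\sigma_l/3\qquad\text{for }k_0\le l\le k.$$
By Step 1, $k_1$ is regular. At a regular index, Lemma 8 with $L=R\sigma_k$ gives $p_k^1=A+\theta_kV$ for some $\theta_k\in[0,1]$. Then (13) becomes
$$\frac{w_{k+1}-w_k}R=(\sigma_{k+1}-\sigma_k)\Big(\nu-\frac{\theta_k}\kappa d\Big).\tag{14}$$

Put
$$s_k=\frac{w_k\cdot d}R,\qquad\xi_k=u_k'+s_k+\eta,\qquad\pi_k=\eta+\frac1{N-1}\sum_{i\ge2}\rho_k^i .$$
Then
$$\langle p_k\rangle'=-\eta+\frac{\theta_k+(N-1)\pi_k}N+o(1),\qquad \ell_k(V)=\xi_k-\frac{\theta_k+(N-1)\pi_k}N+o(1).$$
Optimality of $\theta_k$ means that $\theta_k=[\theta_k+N\ell_k(V)]_0^1$. Hence
$$\theta_k=[N\xi_k-(N-1)\pi_k]_0^1+o(1).$$
From (7), (8) and (14),
$$\pi_{k+1}=\pi_k+\frac{b_k}N(\theta_k-\pi_k)+o(b_k)+O(a_k),\qquad \xi_{k+1}-\xi_k=o(b_k)+O(a_k).$$

For $0<b\le1$, the map
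$$\pi\mapsto\pi+\frac bN\big([N\xi-(N-1)\pi]_0^1-\pi\big)$$
has slopes in $[1-b,1-b/N]$ and fixes $[\xi]_0^1$. Apply Lemma 2(a) to $|\pi_k-[\xi_k]_0^1|$, starting at $k_0$. At regular indices with $\sigma_k\ge\frac15$, both $\pi_k$ and $\theta_k$ equal $[\xi_k]_0^1+o(1)$.

Now put
$$v_k=u_k'+1+\tfrac43\eta,\qquad s^*=1+\tfrac13\eta.$$
At these indices, (7) reads
$$v_{k+1}=v_k+a_k\Big([\xi_k]_0^1-\tfrac34v_k+o(1)\Big),\qquad \xi_k=v_k+s_k-s^*.\tag{15}$$
While $\frac15\le\sigma_k<\frac14$, we have $\xi_k\le-\frac12+\frac14+\frac1{16}+o(1)<0$. By (F), the slow time spent on these indices tends to infinity. So $v_{k_1}=o(1)$.

*Step 3: release.* Set
$$\epsilon=\frac{\kappa}{100\|d\|^2},\qquad\chi_k=\tfrac14v_k+s_k-s^*.$$
Let $k_2$ be the first index $k\ge k_1$ at which $\chi_k\ge\epsilon$ or $\sigma_k\ge\frac54$.

We claim that every $k\in[k_1,k_2]$ is regular, and that $\theta_k\le10\epsilon$ for $k_1\le k<k_2$. Suppose both statements hold at all indices from $k_1$ up to, but excluding, $k$. By (14),
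$$\|w_k/R-\sigma_k\nu\|\le\frac{\sigma_k}{10\|d\|}+o(1)\le\frac{\eta\sigma_k}{20}+o(1),\tag{16}$$
so $k$ is regular. Also by (14),
$$0.9\,(\sigma_{l+1}-\sigma_l)\le s_{l+1}-s_l\le\sigma_{l+1}-\sigma_l\qquad(k_1\le l<k).\tag{17}$$
If $k<k_2$, there are two cases.

- If $s_k\le s^*-\epsilon$, then by (17) the same holds at all indices from $k_1$ to $k$. Induction in (15) gives $v_l\le\epsilon/2$ and $\xi_l<0$ at all of them.
- If $s_k>s^*-\epsilon$, then $\xi_k=4\chi_k-3(s_k-s^*)<7\epsilon$.

In both cases $\theta_k=[\xi_k]_0^1+o(1)\le10\epsilon$. This proves the claim.

Equation (15) also gives $v_k\ge-\epsilon$ up to $k_2$. If $\sigma_{k_2}\ge\frac54$, then (17) gives $s_{k_2}\ge1.15-o(1)$, whereas $s^*\le1+\frac1{48}$. So, whichever way $k_2$ is reached,
$$\chi_{k_2}\ge\epsilon,\qquad s_{k_2}\le\sigma_{k_2}+o(1)\le\tfrac54+o(1).$$

*Step 4: escape.* Let $k_3$ be the first index with $\sum_{k_2\le k<k_3}a_k\ge4/\epsilon$. Apply (F) to a finite partition of $[\frac19t_m,t_m]$ of arbitrarily small relative mesh. It follows that $\sigma_{k_3}-\sigma_{k_2}=o(1)$. By (14) and (16), all indices up to $k_3$ are regular, and $s_k=s_{k_2}+o(1)$ on $[k_2,k_3]$.

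On this range $\xi_k\le-\frac12+\frac54+\frac1{16}+o(1)<1$. Hence $[\xi_k]_0^1\ge\xi_k$, and (15) gives
$$v_{k+1}-v_k\ge a_k\big(\chi_k-o(1)\big)\ge a_k\Big(\epsilon+\tfrac14(v_k-v_{k_2})-o(1)\Big).$$
By induction, $v_{k+1}-v_k\ge a_k\epsilon/2$. Thus $v_{k_3}-v_{k_2}\ge2$. But quietness confines $v_k$ to an interval of length one.

This is a contradiction for all large $m$. Take $m$ large enough that (12) also holds. ∎

**Proof of Theorem 7:** Choose $R_2,R_3,\dots$ successively by Proposition 9. We have already identified $\mathcal X$. Since
$$\|P_{\mathcal X}(y)\|=[y']_0^1\le\tfrac12\|y-y^*\|,$$
the distance to $y^*$ decays along (6) at rate at least $\frac14$. This proves (i). The appendix shows that $(y_k)$ is a.s. bounded, so Lemma 4 applies.

Let $\bar\rho_k=\max_{i\ge2}\rho_k^i$. For $b\le1$, the map $\rho\mapsto\rho-b[\rho]_{-2}^2$ is non-decreasing. Since $(p_k^1)'\le1$, equations (7) and (8) give
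$$\bar\rho_{k+1}\le\bar\rho_k-\frac{b_k}N\big([\bar\rho_k]_{-2}^2-1\big)+o(b_k)+O(a_k).$$
Lemma 2(b) yields $\limsup\bar\rho_k\le1$. In the same way, $(p_k^1)'\ge-\frac1{16}$ gives $\liminf\min_{i\ge2}\rho_k^i\ge-\frac1{16}$. Also $\|g_k\|\le2$, so $\|\zeta_j\|\le\|\zeta_0\|+2B_j$.

If $\limsup\|u_k-y^*\|<\frac12$, the trajectory would therefore be $j$-quiet for all large $j$. This is impossible. Since $y_k^i-u_k\to0$, the first inequality in (ii) follows.

By (7), for large $k$,
$$\|u_{k+1}-y^*\|\le(1-a_k/4)\|u_k-y^*\|+a_k(\mathcal E_k+o(1)).\tag{18}$$
Hence $\limsup\|u_k-y^*\|\le4\limsup\mathcal E_k$, which completes (ii).

For (iii), fix $\epsilon>0$. By Theorem 3(i), the partial sums of $b_k(\mathcal E_k-\epsilon)$ are bounded above. As $a_k/b_k$ is non-increasing, summation by parts shows the same for $a_k(\mathcal E_k-\epsilon)$. Summing (18) gives $\liminf\|u_k-y^*\|\le4\epsilon$. ∎

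On this same instance, when $\gamma<1$, DSA-GD converges a.s. to $y^*$, by Proposition 6 and (18).

## 5 The threshold

Fix a network satisfying Assumption 1(ii) with $N\ge2$. Call stepsizes satisfying Assumption 2(iii) *safe* if DSA-BDH a.s. tracks on every instance, in every dimension, that satisfies Assumptions 1 and 2.

**Corollary 10.** *(i) If $a_k/b_k$ is non-increasing, the stepsizes are safe if and only if*
$$\sup_k\ \frac{a_k}{b_k}\sum_{l<k}b_l<\infty .$$

*(ii) Let $\frac12<\beta<\alpha\le1$ and let $q\ge1$ be an integer. For $k\ge1$ take $b_k=k^{-\beta}$. Take $a_k=m^{-\alpha}$ if $k=m^q$ for an integer $m$, and $a_k=0$ otherwise. These stepsizes are safe if and only if $\alpha=1$.*

*Proof.* (i) If $a_kB_k/b_k\le K_0$, then $T(\mu t)-T(t)\le K_0(\mu-1)+o(1)$, which gives (S). If instead $a_kB_k/b_k\to\infty$ along indices $k_m$, put $t_m=B_{k_m}$. Monotonicity gives
$$T(\mu't_m)-T(\mu t_m)\ge\frac{a_{k_m}}{b_{k_m}}\big((\mu'-\mu)t_m-O(1)\big)\to\infty ,$$
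which is (F). Apply Theorems 3 and 7.

(ii) Near the $m$-th slow step, a unit interval of fast time contains $O(1+m^{1-q(1-\beta)})$ slow steps. Since $1-\alpha<q(1-\beta)$, condition (5) holds.

The number of slow steps made by fast time $t$ is asymptotic to a positive multiple of $t^{1/(q(1-\beta))}$. For $\alpha=1$ this gives
$$T(\mu t)-T(t)\to\frac{\log\mu}{q(1-\beta)},$$
so (S) holds. For $\alpha<1$, $T(t)$ is asymptotic to a positive multiple of a positive power of $t$, so (F) holds. ∎

The case $q=1$ is the usual power-law schedule. The threshold depends on neither $\beta$ nor $q$. The schedule $a_k=k^{-0.95}$, $b_k=k^{-0.7}$ of [1, Section 5] is thus unsafe for DSA-BDH. The experiment there uses DSA-GD and is not affected.

*Remark 11.* Suppose $h^i$ is sampled at $p_k^i$ rather than $y_k^i$. The limit becomes
$$\dot y=H(P_{\mathcal X}(y))+P_{\mathcal X}(y)-y,$$
and the projections of its equilibria are exactly the equilibria of the projected system. Corollary 10 holds for this variant too. The proof of tracking uses only boundedness of the slow drift. For the counterexample, $h^i(p)=p/3+y^*$ reproduces the recursion of Section 4 with $a_k$ replaced by $4a_k/3$.

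Our counterexample uses a non-polyhedral set chosen for the given stepsizes, and a drift that is the negative gradient of a concave quadratic. We do not determine the threshold for convex minimization or for restricted classes of sets. Irregular schedules satisfying neither (S) nor (F) are also left open.

## Appendix

*The sequence $\lambda_k$.* Choose a non-decreasing sequence $1\le\lambda_k^0\to\infty$ with $\sum(\lambda_k^0)^2(a_k^2+b_k^2)<\infty$. Set $\lambda_0=\lambda_0^0$ and
$$\lambda_{k+1}=\min\Big\{\lambda_{k+1}^0,\ \Big(1+\frac1{k+1}\Big)\lambda_k\Big\}.$$
This sequence has the required properties.

*Proof of Lemma 4.* Call a sequence $(v_k)$ *negligible* if $\sum\lambda_k^2\|v_k\|^2<\infty$. Negligible sequences are $o(1/\lambda_k)$, and they are stable under sums, shifts and bounded multiples.

If $(v_k)$ is negligible and $\langle v_k\rangle=0$, then any solution of $w_{k+1}=Qw_k+v_k$ with $\langle w_0\rangle=0$ is negligible. This follows from (1), Young's convolution inequality and the bound $\lambda_k\le C\vartheta^{-(k-l)/2}\lambda_l$ for $l\le k$.

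By Assumption 2 and martingale convergence, a.s. $(a_kM_{k+1})$ is negligible and $\sum\lambda_ka_kM_{k+1}$ converges. Summation by parts gives
$$\sum_{l\ge k}a_lM_{l+1}=o(1/\lambda_k).$$
Applying $\Pi$ to (2) shows that $(\Pi y_k)$ is negligible. Hence so is $(y_{k+1}-y_k)$. The sequence
$$u_k=\langle y_k\rangle+\sum_{l\ge k}a_l\langle M_{l+1}\rangle$$
satisfies (7), since the $h^i$ are Lipschitz.

For DSA-BDH, (3) gives $\langle x_k\rangle=\langle z_k\rangle=0$. The vectors $\varphi_k=x_k+g_k$ satisfy
$$\varphi_k=Q\varphi_{k-1}+Q(g_k-g_{k-1}).$$
As $(g_k)$ is bounded, (1) shows that $(\varphi_k)$ and $(x_k)$ are bounded. So $(z_{k+1}-z_k)$ is negligible. By non-expansiveness of $\mathbf P$, so is $(g_{k+1}-g_k)$, and therefore so is $(\varphi_k)$.

The Cauchy–Schwarz inequality now gives $\sum_{l\ge k}b_l\|\varphi_l\|=o(1/\lambda_k)$. Equation (8) holds with
$$\zeta_k=z_k+\sum_{l\ge k}b_l\varphi_l .\qquad∎$$

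*Boundedness in Section 4.* For either algorithm, $(p_k)$ is bounded by a deterministic constant, and
$$y_{k+1}=(Q-\tfrac34a_kI)y_k+a_k(p_k+\tfrac34y^*+M_{k+1}).$$
By (1), there is a Euclidean norm $|\cdot|$ for which the constant vectors are orthogonal to the mean-zero vectors and $Q$ strictly contracts the latter. For large $k$ we then have $|Q-\frac34a_kI|\le1-\frac34a_k$. Consequently, with a deterministic $C$,
$$\mathbb E|y_{k+1}|^2\le(1-\tfrac34a_k+Ca_k^2)\,\mathbb E|y_k|^2+Ca_k .$$
Thus $\sup_k\mathbb E|y_k|^2<\infty$, and $\sum a_kM_{k+1}$ converges a.s.

The sequence $\Pi y_k$ obeys a strict contraction with vanishing input, so it tends to zero. With $u_k$ defined as above, $u_{k+1}=(1-\frac34a_k)u_k+O(a_k)$, so $(u_k)$ is bounded. Hence $(y_k)$ is a.s. bounded. ∎

## References

[1] S. M. Shah and V. S. Borkar, Distributed stochastic approximation with local projections, arXiv:1708.08246, 2017. Statements and numbering refer to the arXiv version.

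[2] S. R. Phade and V. S. Borkar, A distributed Boyle–Dykstra–Han scheme, *SIAM J. Optim.* 27, 2017.

[3] J. P. Boyle and R. L. Dykstra, A method for finding projections onto the intersection of convex sets in Hilbert spaces, in *Advances in Order Restricted Statistical Inference*, Springer, 1986.

[4] N. Gaffke and R. Mathar, A cyclic projection algorithm via duality, *Metrika* 36, 1989.

[5] C. H. J. Pang, Distributed deterministic asynchronous algorithms in time-varying graphs through Dykstra splitting, *SIAM J. Optim.* 29, 2019.

[6] H. H. Bauschke, R. S. Burachik, D. B. Herman and C. Y. Kaya, On Dykstra's algorithm: finite convergence, stalling, and the method of alternating projections, *Optim. Lett.* 14, 2020.

[7] V. S. Borkar, Stochastic approximation with two time scales, *Systems Control Lett.* 29, 1997.

[8] V. S. Borkar, *Stochastic Approximation: A Dynamical Systems Viewpoint*, Cambridge University Press, 2008.

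[9] V. G. Yaji and S. Bhatnagar, Stochastic recursive inclusions in two timescales with nonadditive iterate-dependent Markov noise, *Math. Oper. Res.* 45, 2020.

[10] D. Sarkar and V. Aggarwal, Non-expansive two-time-scale stochastic approximation: a fixed-schedule one-quarter barrier and bias-corrected acceleration, arXiv:2607.13414, 2026.

[11] R. Singh, V. S. Borkar and E. Moulines, Finite-time concentration and convergence rates for projected two-time-scale stochastic approximation with Markov noise, arXiv:2609.34791, 2026.

[12] G. H. Hardy, *Divergent Series*, Oxford University Press, 1949.

[13] H.-K. Xu, Iterative algorithms for nonlinear operators, *J. London Math. Soc.* 66, 2002.
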